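# Short Proofs for Robust Shuffle Privacy and Pan-Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *robustly shuffle private* protocol keeps its users' anonymized messages differentially private even when many users drop out. A *pan-private* algorithm keeps its memory differentially private as it reads a stream. Balcer, Cheu, Joseph, and Mao connected these models through two problems over a domain of size $k$. They showed that counting distinct elements has additive error $\Theta(\sqrt k)$. They also showed that $\tilde O(k^{2/3})$ samples suffice for uniformity testing, while $\Omega(k^{2/3})$ are necessary under pure privacy.

We give short, self-contained proofs of all four bounds. They need no secure summation theorem, reconstruction attack, domain compression lemma, or reduction between the models. The distinct elements protocol is private because $(1+z)(1-z)=1-z^2$. The uniformity tester is accurate because its noise messages look like sketches of new domain elements. Both lower bounds come from one $\chi^2$ inequality, and both are stronger than the originals.

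## 1 Introduction

Differential privacy [DMNS06] limits how much an observer can learn about any one person's data, and its models differ in what the observer sees. In the pan-private model [DNPRY10], the observer sees a streaming algorithm's memory once, and then its output. In the shuffle model [CSUZZ19], the observer sees all the users' randomized messages but not who sent them. A shuffle protocol is *robust* if it stays private when only a fraction of the users run it honestly.

Balcer, Cheu, Joseph, and Mao [BCJM21] formalized robustness and showed that it makes shuffle protocols behave much like pan-private algorithms. Their main result consists of upper and lower bounds for distinct elements and for uniformity testing. Each of the four proofs builds on a substantial earlier theorem. This paper proves the four bounds directly.

### 1.1 Our Contributions

Figure 1 compares the ingredients of the old and new proofs.

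1. For distinct elements, we recover the privacy, accuracy, and communication guarantees of [BCJM21] (Theorem 3.3). We then prove that the error must be $\Omega(\min(k,\sqrt k/\varepsilon))$ in both models (Theorem 3.4). This improves the original $\Omega(\sqrt{k/\varepsilon})$ and is optimal for pan-privacy.
2. For uniformity testing, we obtain the $\tilde O(k^{2/3})$ upper bound in a single step (Theorem 4.3). We then prove the $\Omega(k^{2/3})$ lower bound in both models, for approximate as well as pure privacy (Theorem 4.5). The upper and lower bounds therefore apply to the same class of protocols, which [BCJM21] left open.

| Result of [BCJM21] | Earlier proofs use | Our proof uses |
|---|---|---|
| Distinct elements, upper bound (Thm. 3.3) | Security of split-and-mix summation [IKOS06] | One polynomial identity |
| Distinct elements, lower bound (Thm. 3.10) | Reduction to pan-privacy, LP decoding [MMNW11], rescaling in $\varepsilon$ | Lemma 2.2 and the chain rule |
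| Uniformity, upper bound (Thm. 4.8; also [CL22]) | A preliminary $k^{3/4}$ tester, domain compression [ACHST20], amplification, three parameter regimes | The variance of a sketch and of a collision count |
| Uniformity, lower bound (Thm. 4.11) | Reduction to pan-privacy, the lower bound of [AJM20] | Lemma 2.2, a hybrid argument, and the chain rule |

*Figure 1: Ingredients of the proofs.*

We do not revisit the histogram theorem of [BCJM21], whose proof is already only a few lines long.

### 1.2 Related Work

Our distinct elements protocol is that of [BCJM21] with the zero-valued shares left unsent; the analysis is what changes. The original analysis invokes the secure summation theorem of Ishai, Kushilevitz, Ostrovsky, and Sahai [IKOS06], which was later sharpened in [BBGN20, GMPV20]. Chen, Ghazi, Kumar, and Manurangsi [CGKM21] reduced the communication with a more involved protocol whose error is larger by logarithmic factors.

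Dwork, Naor, Pitassi, Rothblum, and Yekhanin [DNPRY10] counted distinct elements pan-privately with error $O(\sqrt k/\varepsilon)$. Mir, Muthukrishnan, Nikolov, and Wright [MMNW11] proved an $\Omega(\sqrt k)$ lower bound by a reconstruction attack. We instead compare correlated inputs with independent ones, as Hadar, Liu, Polyanskiy, and Shayevitz [HLPS19] did for the Gap-Hamming problem. The use of privacy to bound information cost goes back to McGregor et al. [MMPRTV10].

The simplest earlier shuffle private uniformity testers we know are those of Canonne and Lyu [CL22]. They streamlined the preliminary $k^{3/4}$ tester of [BCJM21] using the Poisson mechanism [GKMP20], and gave a second tester based on amplification by shuffling. Both rely on domain compression to reach $k^{2/3}$. We keep the Poisson noise and match their sample complexity. In place of the other steps we use CountSketch [AMS99, CCF02] and the collision statistic [GR00, DGPP19]. Smith, Song, and Thakurta [SST20] used "phantom" elements to privatize a different sketch. Cheu and Yan [CY21] gave a tester with pure shuffle privacy, which we do not pursue.

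Our testing lower bound uses Paninski's hard instances [Pan08]. It accumulates information one sample at a time, following Amin, Joseph, and Mao [AJM20], who adapted the method of [DGKR19]. Cheu and Ullman [CU21] point out an obstacle to extending such arguments to $\delta>0$: approximate privacy does not bound mutual information in general. We avoid it by applying privacy only to variables that take a constant number of values.

### 1.3 Organization

Section 2 gives the definitions and the inequality behind both lower bounds. Sections 3 and 4 treat distinct elements and uniformity testing, and can be read independently. Section 5 lists the remaining questions.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$ and $\|\cdot\|$ for the Euclidean norm. Information is measured in nats. Besides elementary probability, we use the chain rule, data processing, and the inequalities $2\,\mathrm{TV}^2\le \mathrm{KL}\le\chi^2$.

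### 2.1 Differential Privacy

**Definition 2.1** ([DMNS06]). Distributions $P,P'$ are *$(\varepsilon,\delta)$-close* if $P(T)\le e^\varepsilon P'(T)+\delta$ and $P'(T)\le e^\varepsilon P(T)+\delta$ for all events $T$. An algorithm is *$(\varepsilon,\delta)$-differentially private* if changing one input always yields $(\varepsilon,\delta)$-close output distributions.

Closeness is preserved by averaging and by post-processing. Its parameters add over independent components, which is basic composition [DR14].

**Lemma 2.2.** *Let $P_1,\dots,P_b$ be pairwise $(\varepsilon,\delta)$-close, with average $\bar P$. Then for every $v\in[b]$,*
$$\chi^2(P_v\,\|\,\bar P)\le 2(e^\varepsilon-1)^2+4b\delta .$$

*Proof.* Let $f=dP_v/d\bar P\in[0,b]$, and let $w\in[0,b]$ be the distance from $f$ to the interval $[e^{-\varepsilon},e^\varepsilon]$. By averaging, $P_v$ and $\bar P$ are $(\varepsilon,\delta)$-close. Applying this to the events $\{f>e^\varepsilon\}$ and $\{f<e^{-\varepsilon}\}$ gives $\mathbb E_{\bar P}\,w\le2\delta$. Since $|f-1|\le(e^\varepsilon-1)+w$, we have $(f-1)^2\le2(e^\varepsilon-1)^2+2bw$. Take expectations under $\bar P$. ∎

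### 2.2 Pan-privacy

An online algorithm computes each state from the previous state and the next stream element, and computes its output from the last state. All these steps may be randomized.

**Definition 2.3** ([DNPRY10, AJM20]). An online algorithm is *$(\varepsilon,\delta)$-pan-private* if, for each time $t$, the state at time $t$ and the output are jointly $(\varepsilon,\delta)$-differentially private.

### 2.3 Shuffle Privacy

In a shuffle protocol $\mathcal P=(\mathcal R,\mathcal A)$, each of $n$ users applies the randomizer $\mathcal R$ to one data point and sends the resulting messages. Everyone knows $n$ and has access to public randomness. The *pool* of a set of users is the multiset of their messages, together with the public randomness. The analyzer $\mathcal A$ receives the pool of all $n$ users.

**Definition 2.4** ([BCJM21]). A protocol is *$(\varepsilon,\delta,\gamma)$-robustly shuffle private* if, for every value of the public randomness, the pool of any $h\ge\gamma n$ users is an $(\varepsilon,\delta)$-differentially private function of their data.

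Accuracy guarantees assume that all users are honest.

## 3 Distinct Elements

Let $D(\vec x)$ be the number of different values in $\vec x\in[k]^n$.

**Definition 3.1.** An algorithm solves the *$(\alpha,\beta)$-distinct elements problem* if, on every $\vec x\in[k]^n$, its output is within $\alpha$ of $D(\vec x)$ with probability at least $1-\beta$.

### 3.1 Upper Bound for Robust Shuffle Privacy

Every user sends a random number of copies of every $j\in[k]$. This number is biased toward being even, unless the user holds $j$. One holder is enough to remove the bias from the total, so the total's parity is a noisy indicator of whether $j$ is present.

For $m\ge1$ and $\theta\in[0,1]$, define a distribution on $\{0,\dots,m\}$ by
$$\mathbf B_{m,\theta}(t)=2^{-m}\binom mt\bigl(1+\theta(-1)^t\bigr).$$
If $W\sim\mathbf B_{m,\theta}$, then $\mathbb E(-1)^W=\theta$. The next lemma says that a sum of such variables reveals almost nothing except the product of their biases.

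**Lemma 3.2.** *If $W_i\sim\mathbf B_{m,\theta_i}$ are independent, then $W_1+\dots+W_h$ is within total variation distance $(h-1)2^{-m}$ of $\mathbf B_{hm,\,\theta_1\cdots\theta_h}$.*

*Proof.* For a polynomial $f$, let $|f|$ be the sum of the absolute values of its coefficients, so that $|fg|\le|f||g|$. Put $a=(\frac{1+z}2)^m$ and $b=(\frac{1-z}2)^m$. Then $|a|=|b|=1$, but
$$|ab|=\Bigl|\Bigl(\tfrac{1-z^2}{4}\Bigr)^m\Bigr|=2^{-m}.$$
Write $\pi_h=\theta_1\cdots\theta_h$. The generating functions of the two distributions differ by $E_h=\prod_{i\le h}(a+\theta_ib)-(a^h+\pi_hb^h)$. We have $E_1=0$ and
$$E_{h+1}=(a+\theta_{h+1}b)\,E_h+ab\,\bigl(\theta_{h+1}a^{h-1}+\pi_hb^{h-1}\bigr).$$
As $a+\theta_{h+1}b$ is a probability generating function, it has norm $1$. Hence $|E_{h+1}|\le|E_h|+2\cdot2^{-m}$. The total variation distance is $|E_h|/2$. ∎

> **Algorithm 1: the protocol $\mathcal P_{\mathsf{DE}}$**
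>
> *Parameters.* $m=\lceil\log_2(ne^\varepsilon/\delta)\rceil$ and $\theta=(1-e^{-\varepsilon})^{1/n}$.
>
> *Randomizer, on input $x$.* Independently for each $j\in[k]$, send $W$ copies of $j$, where $W\sim\mathbf B_{m,0}$ if $j=x$ and $W\sim\mathbf B_{m,\theta}$ otherwise.
>
> *Analyzer.* Let $C_j$ be the number of copies of $j$ received. Output $k-\frac{1}{1-e^{-\varepsilon}}\sum_j(-1)^{C_j}$.

**Theorem 3.3.** *For $\varepsilon>0$, $\gamma\in(0,1]$, and $\beta,\delta\in(0,1)$, the protocol $\mathcal P_{\mathsf{DE}}$ has the following properties.*

*I. It is $(2\varepsilon(\gamma),4\delta/\gamma,\gamma)$-robustly shuffle private. Here $\varepsilon(\gamma)\le\varepsilon+\ln(1/\gamma)$, and $\varepsilon(\gamma)\le2\varepsilon^\gamma/\gamma$ when $\varepsilon\le\ln2$.*

*II. It solves the $(\alpha,\beta)$-distinct elements problem with $\alpha=\frac{e^\varepsilon}{e^\varepsilon-1}\sqrt{2k\ln(2/\beta)}$.*

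*III. Each user sends $O(k\log(n(e^\varepsilon+1)/\delta))$ messages of $O(\log k)$ bits.*

*Proof.* **Privacy (I).** Let $\Theta=(1-e^{-\varepsilon})^\gamma$ and $\varepsilon(\gamma)=\ln\frac1{1-\Theta}$. Bernoulli's inequality gives $1-\Theta\ge\gamma e^{-\varepsilon}$. Hence $e^{\varepsilon(\gamma)}\le e^\varepsilon/\gamma$ and $\varepsilon(\gamma)\le\frac\Theta{1-\Theta}\le\varepsilon^\gamma e^\varepsilon/\gamma$, which proves both bounds on $\varepsilon(\gamma)$.

The pool of $h\ge\gamma n$ users amounts to $k$ independent counts. By Lemma 3.2, each count is within $n2^{-m}\le\delta e^{-\varepsilon}$ of either $\mathbf B_{hm,0}$ or $\mathbf B_{hm,\theta^h}$. The pointwise ratio of these two distributions is $1\pm\theta^h$, and $\theta^h\le\Theta$, so they are $(\varepsilon(\gamma),0)$-close. Each count is therefore differentially private with parameters $\varepsilon(\gamma)$ and $(1+e^{\varepsilon(\gamma)})\delta e^{-\varepsilon}\le2\delta/\gamma$. Changing one input affects two counts, and composition gives the claim.

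**Accuracy (II).** The signs $(-1)^{C_j}$ are independent. Each has mean $0$ if some user holds $j$, and mean $\theta^n=1-e^{-\varepsilon}$ otherwise. So the output has mean $D(\vec x)$. By Hoeffding's inequality, the sum of the signs is within $\sqrt{2k\ln(2/\beta)}$ of its mean with probability at least $1-\beta$.

**Communication (III).** Each user sends at most $km$ elements of $[k]$. ∎

### 3.2 Lower Bound for Robust Shuffle Privacy

A distinct count reveals how often two strings agree. We show that a private summary of one string cannot reveal whether a second string is slightly correlated with it. A large constant alphabet makes chance agreements too rare to matter.

**Theorem 3.4.** *Let $k$ exceed an absolute constant, and let $n\ge k$, $\varepsilon\le1$, $\delta\le10^{-4}\varepsilon^2$, and $\beta\le0.1$. If an $(\varepsilon,\delta,1/3)$-robustly shuffle private protocol or an $(\varepsilon,\delta)$-pan-private algorithm solves the $(\alpha,\beta)$-distinct elements problem on $n$ inputs, then*
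$$\alpha=\Omega\bigl(\min(k,\sqrt k/\varepsilon)\bigr).$$

*Proof.* Put $b=10^4$, $d=\lfloor(k-1)/b\rfloor$, and $\rho=\min\bigl(1,\frac1{5\varepsilon\sqrt d}\bigr)$. Regard $([d]\times[b])\cup\{\bot\}$ as a subset of $[k]$. Given $X,Y\in[b]^d$, form the input
$$(1,X_1),\dots,(d,X_d),\ \underbrace{\bot,\dots,\bot}_{n-2d},\ (1,Y_1),\dots,(d,Y_d).$$
It has $2d+1-S$ distinct elements, where $S=|\{i:X_i=Y_i\}|$. Let $M$ be the pool of the first $n-d\ge n/3$ users, or the state after $n-d$ elements. In either model, $M$ is an $(\varepsilon,\delta)$-differentially private function of $X$, and the output is a randomized function of $(M,Y)$.

We draw $X$ uniformly and compare two experiments. In the *independent* one, $Y$ is a fresh uniform string. In the *correlated* one, each $Y_i$ independently copies $X_i$ with probability $\rho$ and is otherwise a fresh uniform symbol.

**Privacy makes the outputs close.** In the correlated experiment, condition on $Y_{<i}$, and let $P_v$ be the distribution of $M$ given $X_i=v$. The $P_v$ are pairwise $(\varepsilon,\delta)$-close, because the other coordinates of $X$ are independent of $X_i$. Given $Y_i=v$ instead, $M$ has distribution $\rho P_v+(1-\rho)\bar P$. By Lemma 2.2,
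$$I(M;Y_i\mid Y_{<i})\le\rho^2\bigl(2(e^\varepsilon-1)^2+4b\delta\bigr)\le10\rho^2\varepsilon^2 .$$
Summing over $i$ gives $I(M;Y)\le2/5$. This is exactly the KL divergence between the distributions of $(M,Y)$ in the two experiments. The outputs are thus within total variation distance $\sqrt{1/5}<1/2$.

**Accuracy makes them far apart.** In both experiments $S$ is binomial with variance at most $d/b+\rho d$. Since $\rho^2d\ge1/25$, Chebyshev's inequality gives
$$\Pr\bigl[|S-\mathbb ES|>\rho d/5\bigr]\le\frac{625}b+\frac{125}{\sqrt d}\le0.1$$
for large $k$. Suppose $\alpha\le\rho d/5$. Then in each experiment the output is within $2\rho d/5$ of $2d+1-\mathbb ES$ with probability at least $0.8$. The two values of $\mathbb ES$ differ by $(1-1/b)\rho d>4\rho d/5$, so the outputs are at total variation distance at least $0.6$. This contradiction shows that $\alpha>\rho d/5=\Omega(\min(k,\sqrt k/\varepsilon))$. ∎

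The hypotheses of [BCJM21] are $n\ge3k/\varepsilon$ and $\delta=O(\varepsilon/n)$. They give $\delta=O(\varepsilon^2/k)$, so they imply ours for large $k$. Our bound is at least their $\sqrt{k/\varepsilon}$ whenever $\varepsilon\ge1/k$. That restriction is implicit in their statement, since error $k$ is trivially achievable.

## 4 Uniformity Testing

Let $u$ be the uniform distribution on $[k]$. The $n$ inputs are now independent samples from an unknown distribution $p$. The number $n$ is fixed, and we do not Poissonize.

**Definition 4.1.** An algorithm solves *$\alpha$-uniformity testing* if it answers "uniform" when $p=u$ and "not uniform" when $\mathrm{TV}(p,u)>\alpha$, in each case with probability at least $2/3$.

### 4.1 Upper Bound for Robust Shuffle Privacy

Let $\Sigma=\{\pm e_1,\dots,\pm e_L\}$ be the signed basis vectors of $\mathbb R^L$. Users hash their samples to $\Sigma$ and hide them among uniformly random elements of $\Sigma$.

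The key observation is that *a noise message is distributed like the hash of a new domain element*. The sum of all messages is therefore an ordinary CountSketch of the samples together with some extra elements that occur once each. These extra elements create no collisions, so the analyzer can estimate the number of collisions among the samples directly. We need only the following standard fact.

**Lemma 4.2.** *If $\phi_1,\phi_2,\dots$ are independent and uniform in $\Sigma$, then every fixed finite vector $v$ satisfies*
$$\mathbb E\,\Bigl|\,\bigl\|\textstyle\sum_iv_i\phi_i\bigr\|^2-\|v\|^2\Bigr|\le\sqrt{2/L}\;\|v\|^2 .$$

*Proof.* The difference equals $2\sum_{i<j}v_iv_j\langle\phi_i,\phi_j\rangle$. The random signs make these terms orthogonal, and $\mathbb E\langle\phi_i,\phi_j\rangle^2=1/L$. So its second moment is at most $2\|v\|^4/L$. ∎

> **Algorithm 2: the protocol $\mathcal P_{\mathsf{UT}}$**
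>
> *Parameters.* $c=10^4$, $\eta=\min(\varepsilon,1)$, $\lambda=12\ln(1/\delta)/\eta^2$, $L=\lceil c+n/\lambda\rceil$, and $\tau=n^2\alpha^2/k$.
>
> *Public randomness.* Independent uniform $\phi_1,\dots,\phi_k\in\Sigma$.
>
> *Randomizer, on input $x$.* Send $\phi_x$, along with $\mathbf{Pois}(2L\lambda/n)$ independent uniform elements of $\Sigma$.
>
> *Analyzer, on messages $y_1,\dots,y_N$.* Compute $T=\bigl\|\sum_iy_i-\frac nk\sum_j\phi_j\bigr\|^2-N+\frac nk$. Answer "not uniform" if $T>\tau$, and "uniform" otherwise.

**Theorem 4.3.** *Let $\varepsilon>0$ and $\alpha,\delta\in(0,1)$. The protocol $\mathcal P_{\mathsf{UT}}$ is $(\varepsilon,2\delta^\gamma,\gamma)$-robustly shuffle private for every $\gamma\in(0,1]$. It solves $\alpha$-uniformity testing whenever*
$$n\ge c\left(\frac{k^{2/3}\lambda^{1/3}}{\alpha^{4/3}}+\frac{\sqrt{k\lambda}}\alpha+\frac{\sqrt k}{\alpha^2}\right).\tag{1}$$
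*In particular, for $\varepsilon=O(1)$ its sample complexity is*
$$O\left(\Bigl(\frac{k^{2/3}}{\alpha^{4/3}\varepsilon^{2/3}}+\frac{\sqrt k}{\alpha\varepsilon}+\frac{\sqrt k}{\alpha^2}\Bigr)\ln^{1/2}\frac k\delta\right).$$

*Proof.* **Privacy.** In the pool of $h\ge\gamma n$ users, the elements of $\Sigma$ receive independent $\mathbf{Pois}(\mu)$ noise counts, where $\mu=\lambda h/n\ge\gamma\lambda$. Changing an input moves at most one message from one element to another. If the noise counts of these two elements are $A$ and $A'$, the likelihood ratio of the observed pool is $(A+1)/A'$. For $t=\eta/6$, Markov's inequality gives
$$\Pr[A+1>(1+\eta)A']\le\mathbb E\,e^{t(A+1-(1+\eta)A')}=e^{t+\mu(e^t+e^{-t(1+\eta)}-2)}\le e^{t+\mu(3t^2-t\eta)}.$$
Here we used $e^t\le1+t+t^2$ and $e^{-s}\le1-s+s^2/2$. The right side is $e^{t-\mu\eta^2/12}\le2\delta^\gamma$. Outside this event the ratio is at most $1+\eta\le e^\varepsilon$.

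**Sample Complexity.** We show that $T$ estimates the centered collision count
$$Z=\sum_{i\ne i'}\Bigl(\mathbf 1[x_i=x_{i'}]-\frac1k\Bigr),\qquad\text{whose mean is}\qquad r=n(n-1)\|p-u\|^2 .$$
If $p=u$, then $r=0$. If $\mathrm{TV}(p,u)>\alpha$, then $\|p-u\|^2>4\alpha^2/k$, so $r>2\tau$. In either case a wrong answer requires $|T-r|\ge R/2$, where $R=\max(r,\tau)$. By Markov's inequality, it suffices to prove $\mathbb E|T-r|\le R/6$.

Condition on the samples and on the number $K=N-n$ of noise messages, and name those messages $\phi_{k+1},\dots,\phi_{k+K}$. Let $n_j$ count the samples equal to $j$, and set
$$v=\bigl(n_1-\tfrac nk,\ \dots,\ n_k-\tfrac nk,\ \underbrace{1,\dots,1}_K\bigr).$$
The vector inside the analyzer's norm is $\sum_iv_i\phi_i$, and expanding the squares gives $\|v\|^2=Z+N-n/k$. Thus $T-Z$ is exactly the error in Lemma 4.2. Since $\mathbb EN=n+2L\lambda$,
$$\mathbb E|T-Z|\le\sqrt{2/L}\,(r+n+2L\lambda).\tag{2}$$

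Next we bound the variance of $Z$. Each collision indicator has variance at most $\|p\|^2$, and indicators of disjoint pairs are independent. Two pairs sharing one index have covariance
$$\operatorname{Var}(p_{x_1})\le\textstyle\sum_jp_j(p_j-1/k)^2\le\|p\|\,\|p-u\|^2 .$$
Writing $B=n\|p\|$, we obtain
$$\operatorname{Var}Z\le2B^2+4Br,\qquad\text{where } B^2\le n^2/k+2r.\tag{3}$$

It remains to substitute. Condition (1) gives $\sqrt{n\lambda}\le R/c$, $\lambda\le R/c^2$, $n/\sqrt k\le R/c$, and $R\ge c^2$. Hence $B\le R/c+\sqrt{2R}\le3R/c$, and (3) yields $\mathbb E|Z-r|\le R/25$. Since $\max(c,n/\lambda)\le L\le2c+n/\lambda$, (2) yields
$$\mathbb E|T-Z|\le\sqrt2\,\bigl(R/\sqrt c+3\sqrt{n\lambda}+2\lambda\sqrt{2c}\bigr)\le R/50 .$$
The two errors sum to less than $R/6$. ∎

### 4.2 Lower Bound for Robust Shuffle Privacy

A tester makes progress only when what it has stored helps to predict the next sample. We show that a private summary predicts poorly. The first step is a familiar form of group privacy for random inputs (compare [KV18]).

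**Lemma 4.4.** *Run an $(\varepsilon,\delta)$-differentially private algorithm on at most $n$ independent inputs from $[k]$. If each input's distribution is changed by at most $q$ in total variation, then the old and new output distributions are $(t,nq\delta e^t)$-close, where $t=nq(e^\varepsilon-1)$.*

*Proof.* Change the distributions one at a time. Fix an output event, and let $f(x)$ be its probability when the input being changed equals $x$. Privacy gives $\max f\le e^\varepsilon\min f+\delta$. One change therefore raises $\mathbb Ef$ by at most
$$q(\max f-\min f)\le q(e^\varepsilon-1)\,\mathbb Ef+q\delta.$$
Iterate at most $n$ times. The reverse inequality is symmetric. ∎

**Theorem 4.5.** *Let $k\ge2$, $\varepsilon=O(1)$, $\alpha\le1/4$, and $0\le\delta\le\varepsilon/n$. If an $(\varepsilon,\delta,1/3)$-robustly shuffle private protocol or an $(\varepsilon,\delta)$-pan-private algorithm solves $\alpha$-uniformity testing with $n$ samples, then*
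$$n=\Omega\left(\frac{k^{2/3}}{\alpha^{4/3}\varepsilon^{2/3}}+\frac{\sqrt k}{\alpha^2}+\frac1{\alpha\varepsilon}\right).$$

*Proof.* Let $\sigma=4\alpha$ and $d=\lfloor k/2\rfloor$, and draw $z\in\{\pm1\}^d$ uniformly. Let $p_z$ give the elements $2j-1$ and $2j$ the masses $(1\pm\sigma z_j)/k$, and give any leftover element mass $1/k$. Then $\mathrm{TV}(p_z,u)=d\sigma/k\in(\alpha,2\alpha]$. A single sample from $p_z$ is marginally uniform, so $n\ge2$.

Call $M$ a *summary* if it is an $(\varepsilon,\delta)$-differentially private function of at most $n$ samples, independent given $z$, of which a fixed subset come from $p_z$ and the rest from $u$. Let $J$ be the supremum of $I(M;x)$ over all summaries, where $x$ is a new sample from $p_z$.

**Predicting one sample.** Put $\mu_j=\mathbb E[z_j\mid M]$. Given $M$, the sample $x$ has masses $(1\pm\sigma\mu_j)/k$. Since $\mathrm{KL}\le\chi^2$,
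$$I(M;x)\le\frac{2\sigma^2}k\sum_j\mathbb E\mu_j^2 .\tag{4}$$
Let $P_\pm$ be the distribution of $M$ given $z_j=\pm1$. Then $dP_+/d\bar P=1+\mu_j$, so $\mathbb E\mu_j^2=\chi^2(P_+\|\bar P)$.

Flipping $z_j$ moves $p_z$ by $q=2\sigma/k$. By Lemma 4.4, averaged over the other signs, $P_+$ and $P_-$ are $(t,q\varepsilon e^t)$-close with $t=O(n\sigma\varepsilon/k)$. If $t\le1$, Lemma 2.2 gives $\mathbb E\mu_j^2=O(t^2+q\varepsilon)$. If $t>1$, the same bound holds because $|\mu_j|\le1$. Substituting in (4),
$$nJ=O\Bigl(\frac{n^3\sigma^4\varepsilon^2}{k^2}+\frac{n\sigma^3\varepsilon}k\Bigr)=O(F+F^{1/3}),\qquad\text{where }F=\frac{n^3\sigma^4\varepsilon^2}{k^2}.\tag{5}$$

There is also a bound that ignores privacy. By Pinsker's inequality, independence of the signs, and conditional independence of the samples,
$$\textstyle\sum_j\mathbb E\mu_j^2\le2\sum_jI(z_j;M)\le2I(z;M)\le2n\,\chi^2(p_z\|u)\le2n\sigma^2.$$
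Hence
$$nJ\le4n^2\sigma^4/k.\tag{6}$$

**Adding samples.** Start two runs from identically distributed states or pools $M_0$ and $M_0'$. Feed samples from $p_z$ to the first and fresh uniform samples to the second. If each $M_s$ is a summary, data processing and the chain rule give
$$\mathrm{KL}(M_{s+1}\|M'_{s+1})\le\mathrm{KL}(M_s\|M'_s)+I(M_s;x_{s+1})\le\mathrm{KL}(M_s\|M'_s)+J .$$
After at most $n$ steps, the two runs are within total variation distance $\sqrt{nJ/2}$. For a pan-private algorithm, this applies from the initial state.

For a shuffle protocol, split the users into two halves, each of size at least $n/3$. Switch the halves from $u$ to $p_z$, one half at a time. For each switch, start from the pool of the unchanged half and add the remaining users one by one. Robustness makes every pool along the way a summary.

In both models, then, the outputs under $u$ and under a random $p_z$ are within distance $2\sqrt{nJ/2}$. A tester makes this distance at least $1/3$, so $nJ\ge1/18$. Now (5) forces $F=\Omega(1)$, which gives the first term of the theorem, and (6) gives the second.

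**The last term.** Apply Lemma 4.4 to the tester's output under $u$ and under a fixed $p_z$, now with $q=2\alpha$. Since $\delta\le e^\varepsilon-1$, we get $2/3\le e^t(1/3+t)$ for $t=2\alpha n(e^\varepsilon-1)$. So $t=\Omega(1)$ and $n=\Omega(1/(\alpha\varepsilon))$. ∎

Taking $\delta=0$ recovers the lower bound of [BCJM21].

## 5 Conclusion and Further Questions

Both lower bounds rest on a feature the two models share: the computation passes through private summaries of parts of the data. Two quantitative questions remain.

1. *How does the error for distinct elements depend on $\varepsilon$ at a fixed robustness $\gamma<1$?* Theorem 3.4 matches the pan-private upper bound of [DNPRY10]. In Theorem 3.3, however, the privacy parameter degrades to order $\varepsilon^\gamma$, so the shuffle bounds match only in $k$.
2. *Is the term $\sqrt k/(\alpha\varepsilon)$ necessary for uniformity testing?* Apart from factors of $\ln(1/\delta)$, it is the only gap between Theorems 4.3 and 4.5.
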